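# Tight Label Bounds for Pareto Compatible Shortest Path Algorithms Without Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(1+\varepsilon)$-approximate Pareto set of paths is *Pareto compatible* if all its paths are exactly Pareto optimal. Hanusse, Ilcinkas and Lentz gave a label-setting algorithm with this property for two criteria and asked for one in higher dimension. We study how many labels (stored paths) the property requires of *forward* algorithms, which select the labels of a vertex without looking at the graph beyond it. The results are stated for acyclic graphs and fixed $\varepsilon$. The algorithms extend to other graphs by unrolling.

For two criteria, $0<\varepsilon<1$, simple $n$-vertex graphs and weights of polynomially many bits, $n^{\Theta(\log n)}$ labels per vertex are necessary and sufficient in the worst case. The earlier algorithm can keep exponentially many. For any fixed number $d$ of criteria, we give a Pareto compatible forward algorithm that keeps $O((nC)^{d(d-1)/(d+1)})$ labels per vertex when the weights are integers bounded by $C$. For $\varepsilon<1/(d-1)$, this exponent is optimal among forward algorithms that accept real weights and parallel arcs.

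**2012 ACM Subject Classification** Theory of computation → Shortest paths

**Keywords and phrases** Pareto compatibility, label setting, multicriteria shortest paths, Minkowski sums, lower bounds

## 1 Introduction

### 1.1 Context and Motivation

A route planner that balances time, price and effort can display only a few routes. These should represent all reasonable compromises. It is also natural to require that no displayed route be beaten on every criterion by one that was left out.

The two requirements conflict during the search. To save memory, an approximation algorithm discards optimal partial routes that resemble stored ones. An extension of a discarded route may later dominate a stored route, and the algorithm no longer sees this.

Hanusse, Ilcinkas and Lentz [12] showed that, with two criteria, some optimal routes can nevertheless be discarded safely. This leaves two questions. What is a safe elimination rule for more criteria? How much can any safe rule eliminate?

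### 1.2 Problem Description and State of the Art

#### 1.2.1 Pareto Compatibility and Forward Algorithms

We use the setting of [12]. A directed graph $G$ has at most $n$ vertices, $m$ arcs, and a source $s$ from which every vertex is reachable. Arc weights belong to $(\{0\}\cup[1,C])^d$, where $d\ge2$ is a constant. Costs add along paths, and $X_v$ denotes the set of costs of the paths from $s$ to $v$.

Vectors are compared coordinate by coordinate. A cost $x\in X_v$ is *Pareto optimal* if no other $y\in X_v$ satisfies $y\le x$. It *$(1+\varepsilon)$-covers* $y$ if $x\le(1+\varepsilon)y$. We use the same words for paths.

Unless stated otherwise, $G$ is acyclic. We write $G_v$ for the subgraph formed by the paths from $s$ to $v$.

▶ **Definition 1** (Forward algorithm). *A* forward algorithm *assigns to each vertex $v$ a set $\mathcal S_v$ of paths from $s$ to $v$, called* labels*, such that:*

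- *every nonempty label is a label followed by one arc;*
- *$\mathcal S_v$ is determined by $G_v$, $\varepsilon$ and the upper bounds $n$ and $C$.*

*It is* sufficient *if every path to every vertex $v$ is $(1+\varepsilon)$-covered by a Pareto optimal label of $\mathcal S_v$. It is* Pareto compatible *if, moreover, all the labels of each $\mathcal S_v$ are Pareto optimal and have distinct costs.*

Our algorithms are Pareto compatible. Our lower bounds assume only sufficiency and allow unlimited computation.

#### 1.2.2 Earlier Work

The exact algorithms of Hansen [11] and Martins [13], called MC Dijkstra in [12], keep a whole Pareto set. Its size can be exponential in $n$, and it is $O((nC)^{d-1})$ for integer weights.

Approximate Pareto sets of polynomial size always exist [15], and several algorithms compute approximate sets of paths [5, 9, 17]. Their guarantees concern covering, not the optimality of the returned paths. Bazgan et al. [3] study which smallest approximation sets contain optimal solutions. Weighted sums do return optimal solutions, but their covering factor is about $d$ [4].

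The framework Meta Rank of [12] processes paths by increasing *rank*, the sum of their cost coordinates. A function `Sample` selects among the candidates of the current rank, given the labels already kept at the same vertex. The instance Frame is forward and Pareto compatible for $d=2$. Its output is only guaranteed to be no larger than the Pareto set, and the case $d\ge3$ is left open there.

### 1.3 Contributions

We propose an elimination rule that works in any dimension. Place a translate of a small set, the *mask*, on every candidate cost. Then keep a minimal family of candidates whose translates dominate the same region. The kept paths are automatically Pareto optimal, and the error does not grow with the number of eliminations (Theorem 7).

Two choices of masks give the algorithms Lattice and Thin. Table 1 compares them with our lower bounds.

| Algorithm | Setting | Labels per vertex | Ref. |
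|---|---|---|---|
| Frame, or Meta Rank with any compatible cost-based `Sample` | $d=2$ | $2^{\Omega(n)}$ | Theorem 21 |
| Thin | $d=2$, simple graphs | $n^{O(\log n)}\log^2(nC)$ | Theorem 17 |
| Any sufficient forward algorithm | $d=2$, simple graphs, $C=2^n$ | $n^{\Omega(\log n)}$ | Theorem 19 |
| Lattice | any $d$, integer weights | $O((nC)^{d(d-1)/(d+1)})$ | Theorem 10 |
| Any forward algorithm sufficient for real weights | any $d$, integer weights, $n=3$, parallel arcs | $\Omega(C^{d(d-1)/(d+1)})$ | Theorem 20 |

**Table 1** Worst-case bounds on acyclic graphs, for fixed $0<\varepsilon<1/(d-1)$.

For integer weights, Lattice lowers the exponent of $nC$ from $1$ to $2/3$ when $d=2$, and from $2$ to $3/2$ when $d=3$. For $d=2$ the running time improves accordingly (Proposition 12). For $d\ge3$ we prove a saving in labels only.

The lower bounds have a common cause: a forward algorithm must keep the vertices of the lower convex hull of $X_v$. They say nothing about algorithms that look ahead.

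We use several classical ideas. The elimination rule is a closing in the sense of mathematical morphology [16], and is related to alpha shapes [7]. The doubling in Lemma 16 follows Gusfield's bound for parametric shortest paths [10]. That bound concerns convex hulls, and Lemma 15 is what carries it to nonconvex Pareto sets. The exponent $d(d-1)/(d+1)$ is the one found by Andrews [1] for the vertices of lattice polytopes.

## 2 Preliminaries

**Notations and Remarks.** We write $A+B=\{a+b: a\in A,\ b\in B\}$, $K^+=K+\mathbb R_{\ge0}^d$ and $\mathbf 1=(1,\dots,1)$. The algorithms assume $0<\varepsilon\le1$ and break ties by a fixed rule. Statements about running time assume rational data.

A point of a finite set $X$ is *extreme supported* if it is the unique minimizer over $X$ of $\lambda\cdot x$, for some vector $\lambda$ with positive coordinates.

**Large Convex Hulls.** The following two results are needed only for the lower bounds.

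▶ **Fact 2** (Carstensen [6]; see [8, 14] for the bit length). *There are simple acyclic graphs with $p$ vertices and weights in $\mathbb Z^2$ of $p^{O(1)}$ bits in which the convex hull of some $X_v$ has $p^{\Omega(\log p)}$ vertices.*

▶ **Fact 3** (Bárány and Larman [2]). *For fixed $d\ge2$, the convex hull of the integer points of the ball of radius $r$ centered at the origin has $\Theta(r^{d(d-1)/(d+1)})$ vertices.*

## 3 General Algorithms

### 3.1 Elimination Criterion

A *mask* is a nonempty compact set $K\subseteq\mathbb R^d_{\ge0}$. A *window* $D$ is either $\mathbb R^d$ or a set $\{z:z\le b\}$.

▶ **Definition 4** (Shadow, base). *For a given mask and window, the* shadow *of a finite set $A$ is*
$$\mathrm{sh}(A)=(A+K^+)\cap D.$$
*Two sets are* equivalent *if they have the same shadow. A* base *of $X$ is an inclusion-minimal subset of $X$ equivalent to $X$.*

▶ **Lemma 5.** *Equivalence is preserved by taking unions, by adding a finite set $F\subseteq\mathbb R^d_{\ge0}$ to both sets, and by replacing $K$ with $K+F$ for a mask $F$.*

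**Proof.** The claim on unions is immediate. Let $A$ and $B$ be equivalent, and let $z\in(A+F+K^+)\cap D$. For some $f\in F$, the point $z-f$ belongs to $A+K^+$. It also belongs to $D$, because $f\ge0$. Hence $z-f\in B+K^+$, and $z\in B+F+K^+$. By symmetry, both remaining claims follow. ◀

▶ **Lemma 6.** *Let $A$ be a base of $X$ and let $x\in A$. Then $x$ has a* witness*: a minimal point of $\mathrm{sh}(X)$ that belongs to $x+K$ but not to $\mathrm{sh}(A\setminus\{x\})$. Moreover, $x$ is Pareto optimal in $X$.*

**Proof.** By minimality of $A$, some point of $\mathrm{sh}(X)$ is outside $\mathrm{sh}(A\setminus\{x\})$. The set $\mathrm{sh}(X)$ is closed and bounded from below, so it has a minimal point $z$ below that point. The point $z$ is also outside $\mathrm{sh}(A\setminus\{x\})$. Thus $z\in x+K^+$, and $z\in x+K$ by minimality.

If $y\in X$ and $y\le x$, then $z-(x-y)$ is a point of $\mathrm{sh}(X)$ below $z$. Hence $y=x$. ◀

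This is why discarded paths need not be remembered. Their shadow is still present, and it makes every candidate they dominate redundant.

### 3.2 Meta Mask Algorithm

A *scale* is a vector $\ell$ whose coordinates are zero or powers of two in $[1,nC]$. Its window is $D_\ell=\{z:z\le3\ell\}$. Meta Mask uses a mask $K_{v,\ell}$ for each vertex and scale. This mask is determined by $G_v,\ell,\varepsilon,n,C$ and must satisfy:

- **(K1)** $K_{v,\ell}\subseteq\prod_i[0,\varepsilon\ell_i]$;
- **(K2)** for every arc $(u,v)$, there is a mask $F$ with $K_{v,\ell}=K_{u,\ell}+F$.

```
Input: acyclic graph G, source s, accuracy ε, bounds n and C
Output: a set S_v for every vertex v

S_s ← {empty path}
foreach v ≠ s in topological order do
    R ← {P·a : a = (u,v) is an arc and P ∈ S_u}
    keep in R one path of each cost
    foreach scale ℓ do
        B_ℓ ← a base of the costs of R, for K_{v,ℓ} and D_ℓ
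    S_v ← the paths of R whose cost belongs to some B_ℓ
```

**Algorithm 1** Meta Mask

▶ **Theorem 7.** *With masks satisfying (K1) and (K2), Meta Mask is a Pareto compatible forward algorithm. Each set $B_\ell$ computed at $v$ is a base of $X_v$.*

**Proof.** The algorithm is forward by construction. We show by induction that, for each $\ell$, the costs of $\mathcal S_v$ are equivalent to $X_v$ for $K_{v,\ell}$ and $D_\ell$. This holds at $s$.

For $v\ne s$, the set $X_v$ is a union of translates of sets $X_u$, one for each arc $(u,v)$. By (K2) and Lemma 5, the costs of $R$ are equivalent to $X_v$. So $B_\ell$ is a base of $X_v$. The costs of $\mathcal S_v$ contain $B_\ell$ and are contained in $X_v$, which completes the induction. By Lemma 6, all labels are Pareto optimal.

Let $y\in X_v$, and choose a scale with $\ell\le y\le2\ell$. For any $k\in K_{v,\ell}$, the point $y+k$ lies in $D_\ell$, hence in the shadow of $X_v$. Therefore some label has a cost
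$$x\le y+k\le y+\varepsilon\ell\le(1+\varepsilon)y.\qquad◀$$

**Implementation.** All our masks are Minkowski sums of segments. In fixed dimension, $K^+$ then has polynomially many facets. Equivalence can be tested on the faces of the arrangement formed by the translated facet hyperplanes and those of $D_\ell$. Successive deletions thus give a base in time polynomial in the encoding size of the candidates and segments.

**Graphs with Cycles.** Make $n$ layers of vertices $(v,i)$, copy the arcs between consecutive layers, and add zero-weight arcs from $(v,i)$ to $(v,i+1)$. Costs remain at most $nC$, so the scales are unchanged. The labels of the last layer form a Pareto compatible solution for the original graph. The other layers are working memory.

### 3.3 Algorithms Based on Lattice Masks

Our first mask contains a segment in the direction of every short integer vector.

Fix a scale $\ell$. For a positive integer $N$, put $t_i=\lfloor\varepsilon\ell_i/(2N)\rfloor$. Let $N=N_\ell$ be the least integer for which $\prod_i(2t_i+1)\le N$. Let $U$ contain one vector from each pair $\{u,-u\}$ of nonzero integer vectors with $|u_i|\le t_i$ for all $i$.

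▶ **Definition 8.** *Algorithm* Lattice *is Meta Mask with the following mask at every vertex:*
$$K_\ell=\Big\{\tfrac\varepsilon2\,\ell+\sum_{u\in U}k_u u\ :\ -2\le k_u\le2\Big\}.$$

Since $|U|\le N/2$, coordinate $i$ of the sum has absolute value at most $Nt_i\le\varepsilon\ell_i/2$. So (K1) holds, and (K2) holds with $F=\{0\}$.

▶ **Lemma 9.** *For $K_\ell$ and $D_\ell$, every base $A$ of a finite subset of $\mathbb Z^d_{\ge0}$ has at most $d(10N_\ell/\varepsilon+2)^{d-1}$ elements.*

**Proof.** Write a witness of $x\in A$ as $x+\frac\varepsilon2\ell+\sum k_uu$. Put $\sigma_u(x)=1$ if $k_u\ge0$, and $\sigma_u(x)=-1$ otherwise. For any numbers $j_u\in[0,2]$, the coefficients $k_u-j_u\sigma_u(x)$ stay in $[-2,2]$. The witness is not in the shadow of any other $x'\in A$, so
$$x'\not\le x+\sum_{u\in U}j_u\sigma_u(x)\,u\qquad\text{for all }j\in[0,2]^U.\tag{1}$$

Define the *center* of $x$ as
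$$\zeta(x)=x+\sum_{u:\ \sigma_u(x)=1}u.$$
For distinct $x,x'\in A$, let $w=\zeta(x')-\zeta(x)$, and let $E$ be the set of $u\in U$ on which their signs differ. Then
$$x'=x+\sum_{u\in E}\sigma_u(x)\,u+w.\tag{2}$$

By (1), $w\le0$ is impossible. So the centers are pairwise incomparable.

Suppose next that $w=\pm u$ for some $u\in U$. There are three cases.

- If $u\in E$, the total coefficient of $\sigma_u(x)u$ in (2) is $0$ or $2$. This contradicts (1).
- If $u\notin E$ and $w=\sigma_u(x)u$, that coefficient is $1$. This contradicts (1).
- Otherwise $u\notin E$ and $-w=\sigma_u(x')u$. This is the previous case with $x$ and $x'$ exchanged.

Partition $\mathbb Z^d$ into a grid of boxes with $t_i+1$ points along axis $i$. We have just shown that each box contains at most one center.

All centers lie in $\prod_i[-\ell_i,4\ell_i]$. This region meets at most $M=10N/\varepsilon+2$ boxes along each axis, because $t_i+1>\varepsilon\ell_i/(2N)$. Points of two boxes whose indices differ by a nonzero multiple of $\mathbf 1$ are comparable. So each of the at most $dM^{d-1}$ diagonals of boxes contains at most one center. ◀

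▶ **Theorem 10.** *Lattice is a Pareto compatible forward algorithm for real weights and any $d$. If the weights are integers, it keeps*
$$O\big(\varepsilon^{1-d}(nC)^{d(d-1)/(d+1)}\big)$$
*labels per vertex, and its running time is polynomial in the input size, $C$ and $1/\varepsilon$.*

**Proof.** Correctness follows from Theorem 7. Put $L=nC$. For every $N$,
$$\prod_i(2t_i+1)\le\prod_i\Big(1+\frac{\ell_i}N\Big)=\sum_{J\subseteq\{1,\dots,d\}}N^{-|J|}\prod_{i\in J}\ell_i.$$
The right-hand side is at most $N$ once $N^{|J|+1}\ge2^d\prod_{i\in J}\ell_i$ for all $J$. Separating the full set $J$ from its proper subsets gives
$$N_\ell=O\Big(\big(\textstyle\prod_i\ell_i\big)^{1/(d+1)}+L^{(d-1)/d}\Big).$$

Now sum $N_\ell^{d-1}$ over the scales. The first term gives a product of geometric series, of total $O(L^{d(d-1)/(d+1)})$. The second gives $O(L^{(d-1)^2/d}\log^dL)$, which is of smaller order. Lemma 9 yields the bound on labels. The running time follows from Section 3.2. ◀

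## 4 Thin (dimension 2)

In this section the mask is adapted to the graph. This replaces the power of $C$ by a quasi-polynomial function of $n$.

### 4.1 Shadows as Lower Envelopes

We describe a point $z$ of the plane by its *abscissa* $\xi(z)=z_1-z_2$ and its rank $z_1+z_2$. Slopes refer to these coordinates. The line through two incomparable points has a slope in $(-1,1)$.

Let $K$ be a convex polygon, possibly degenerate. Then $K^+$ is the epigraph of a convex piecewise linear function $\varphi$, whose first slope is $-1$ and whose last slope is $1$. The minimal points of $K^+$ form a chain $\Gamma$, made of the edges with slopes in $(-1,1)$. It is a single point if there is no such edge.

The set $a+K^+$ is the epigraph of
$$\varphi_a(t)=\mathrm{rank}(a)+\varphi(t-\xi(a)).$$
Convexity gives the first of the following two properties, and the second follows from it.

- **(M)** If $\xi(a)\le\xi(b)$, then $\varphi_a-\varphi_b$ is nondecreasing.
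- **(R)** Let $\xi(a)<\xi(b)<\xi(c)$. If $\varphi_a(t)\le\varphi_b(t)$ and $\varphi_c(t')\le\varphi_b(t')$ for some $t'\le t$, then $\varphi_b\ge\min(\varphi_a,\varphi_c)$ everywhere. In that case no base contains all three points.

▶ **Lemma 11.** *For such a mask and any window, if $A$ is a base of $X$ and $Y$ is equivalent to $X$, then $|A|\le2|Y|$.*

**Proof.** Charge each $x\in A$ to some $y\in Y$ whose shadow contains the witness of $x$. Let $t_x$ be the abscissa of this witness. The witness is a minimal point of the common shadow, so $\varphi_x(t_x)=\varphi_y(t_x)$. This value is smaller than $\varphi_{x'}(t_x)$ for every other $x'\in A$.

The points of $A$ have distinct abscissas, by Lemma 6. Suppose that $x$ and $x'$ are charged to $y$, with $\xi(x)<\xi(x')\le\xi(y)$. The function $\varphi_x-\varphi_{x'}$ is negative at $t_x$ and positive at $t_{x'}$, so $t_x<t_{x'}$ by (M). But $\varphi_{x'}-\varphi_y$ is positive at $t_x$ and zero at $t_{x'}$, which contradicts (M).

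The argument on the right of $y$ is symmetric. Hence $y$ is charged at most twice. ◀

▶ **Proposition 12.** *For $d=2$ and integer weights, Lattice can be implemented with $O(m(nC)^{2/3}/\varepsilon)$ arithmetic operations, up to logarithmic factors.*

**Proof.** At each vertex, remove the dominated candidates and sort the others by abscissa. By (M), binary searches among the breakpoints of $\varphi$ decide the condition of (R) in polylogarithmic time.

For each scale, scan the candidates with a stack, deleting the middle point of any consecutive triple that satisfies (R). The remaining functions appear in order on the lower envelope, and each is the only minimum somewhere. The part of the envelope inside $D_\ell$ is connected, so deleting unnecessary points at the two ends gives a base.

Theorem 10 bounds the total number of candidates, and its proof bounds the total number of segments in the masks. ◀

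### 4.2 Thinning Property

For $\alpha,\beta>0$, the segment from $(0,\beta)$ to $(\alpha,0)$ has *width* $\alpha+\beta$. There is one such segment for each positive width and each slope in $(-1,1)$.

A *segment mask* is a finite Minkowski sum of these segments, the empty sum being $\{0\}$. Its width $W$ is the sum of their widths, and it lies in $[0,W]^2$. The edge of $\Gamma$ with slope $\mu$ has as its horizontal length the total width of the segments with slope $\mu$.

In this subsection the window is $\mathbb R^2$. Equivalence for this window implies equivalence for any other.

▶ **Definition 13** (Thin set). *A point $a\in A$ is* exposed at *$k\in\Gamma$ if $a+k$ is on the boundary of $A+K^+$. The set $A$ is* $T$-thin *for $K$ if at most $T$ of its points are exposed at each $k\in\Gamma$.*

Enlarging the mask can only hide points. Indeed, let $k=k_1+k_2$ be on the chain of $K+K'$, with $k_1\in K$ and $k_2\in K'$. Then $k_1$ is on the chain of $K$. If $a+k_1$ is interior to $A+K^+$, then $a+k$ is interior to $A+(K+K')^+$. We record this as follows.

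- **(H)** A point exposed at $k$ for $K+K'$ is exposed at $k_1$ for $K$. In particular, a set that is $T$-thin for $K$ is $T$-thin for $K+K'$.

Thinness makes the sizes of two sets add, rather than multiply, when paths are concatenated.

▶ **Lemma 14.** *If $A$ and $B$ are $T$-thin for a segment mask $K$, then $A+B$ has an equivalent subset of size at most $T(|A|+|B|)$, computable in polynomial time.*

**Proof.** Every minimal point of $A+B+K^+$ is of the form $a+b+k$ with $k\in\Gamma$. Both $a$ and $b$ are exposed at $k$, since otherwise this point would be interior. It is thus enough to keep the sums of points exposed at a common $k$.

By (M), the positions at which a given point is exposed form a closed interval of $\Gamma$. If two intervals meet, one contains the left end of the other. Each of the at most $|A|+|B|$ left ends belongs to at most $T$ intervals from the other set. ◀

The main step is that every set can be made thin by a narrow mask. A narrow mask exposes few points *on average* along its chain. We therefore lengthen, round after round, the edges at which many points are exposed.

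▶ **Lemma 15** (Thinning). *Let $X\subseteq[0,1]^2$ be finite and let $0<\eta\le1$. One can compute in polynomial time a segment mask $K$ of width at most $\eta$, and a subset $A\subseteq X$ that is equivalent to $X$ and $T$-thin for $K$, where*
$$T=O\big(\log(|X|+2)/\eta\big).$$

**Proof.** Start with $K=\{0\}$ and with the Pareto optimal points of $X$ as $A$. We may assume $|A|\ge2$.

Let $\Sigma\subset(-1,1)$ be the set of slopes of the lines through two points of this initial set. For $\mu\in\Sigma$, let $\mu^-$ and $\mu^+$ be its neighbors in $\Sigma\cup\{-1,1\}$. Put
$$r=1+\lfloor\log_2|\Sigma|\rfloor,\qquad \theta=\frac{\eta}{3r},\qquad T=\frac{480}\theta.$$

Initially all slopes of $\Sigma$ are *bad*. While there are $q>0$ bad slopes, perform the following round.

1. Put $w=\theta/q$. For each bad $\mu$, add to $K$ one segment of width $w$ for each slope in $\{\mu^-,\mu,\mu^+\}\cap\Sigma$.
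2. Replace $A$ by one of its bases for the new mask.
3. For $\mu\in\Sigma$, let $E_\mu$ be the set of points of $A$ exposed somewhere on the closed edge of slope $\mu$. A bad slope stays bad only if $|E_\mu|>T$.

By Lemma 5, $A$ remains equivalent to $X$. After the first round, the slopes of $\Gamma$ are exactly those of $\Sigma$.

From then on, each $E_\mu$ can only shrink. Indeed, a point $k$ of the new edge of slope $\mu$ minimizes $\mathrm{rank}-\mu\xi$ over the new mask. Its summand $k_1$ therefore lies on the old edge of slope $\mu$, and (H) applies. Step 2 does not change the shadow.

We claim that at the end of a round
$$\sum_{\mu}|E_\mu|\le240/w,\tag{3}$$
where $\mu$ ranges over the slopes that were bad at its start.

*Few close points share a slope.* Fix such a $\mu$. Let $a,b\in E_\mu$ with $0<h=\xi(b)-\xi(a)<w$. Suppose that $a$ is exposed at the point of abscissa $\tau$ of the edge of slope $\mu$. Comparing $\varphi_a$ and $\varphi_b$ at $\xi(a)+\tau$ gives
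$$\mathrm{rank}(b)-\mathrm{rank}(a)\ge\varphi(\tau)-\varphi(\tau-h)\ge\mu^-h.$$
The last inequality holds because the preceding edge has slope $\mu^-$ and horizontal length at least $w$. In the same way, the exposure of $b$ gives the upper bound $\mu^+h$. So the line $ab$ has its slope in $\{\mu^-,\mu,\mu^+\}\cap\Sigma$.

Three points $a,b,c$ of $E_\mu$ with $\xi(a)<\xi(b)<\xi(c)<\xi(a)+w$ cannot be collinear. Otherwise, the edge of $\Gamma$ parallel to their line spans an interval of abscissas containing some $[p,p+w]$. The three functions then agree at $\xi(c)+p$, contrary to (R).

Each point has only three possible directions toward the others. Hence an interval of abscissas $[iw,(i+1)w)$ contains at most four points of $E_\mu$.

*Few cells are used.* For each pair $(a,\mu)$ counted in (3), choose the abscissa $\tau$ of a point of the edge of slope $\mu$ at which $a$ is exposed. Assign the pair to the cell
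$$\Big(\Big\lfloor\frac{\xi(a)}w\Big\rfloor,\ \Big\lfloor\frac{\xi(a)+\tau}w\Big\rfloor\Big).$$

Sort $A$ by abscissa and consider the points whose positions have a given parity. If $a$ precedes $c$ among them, some point of $A$ lies strictly between the two. By (R), every abscissa where $\varphi_a$ meets the lower envelope is smaller than every abscissa where $\varphi_c$ does. So the cells used by one parity form a chain for the coordinatewise order.

Since $\xi(a)\in[-1,1]$ and $\xi(a)+\tau\in[-2,2]$, such a chain has at most $6/w+4\le10/w$ cells. Here we use that the width of $K$ is at most $1$, which holds during the first $r$ rounds.

Within one cell, $\tau$ ranges over an open interval of length $2w$. This interval meets at most three edges of horizontal length at least $w$, so at most three slopes $\mu$ occur. Each of them occurs with at most four points $a$. The sum in (3) is thus at most $2\cdot(10/w)\cdot3\cdot4$, as claimed.

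Finally, $240/w=Tq/2$, so fewer than half of the bad slopes stay bad. The process stops within $r$ rounds, and the final width is at most $3\theta r=\eta$. At that time $|E_\mu|\le T$ for every $\mu$, so $A$ is $T$-thin. ◀

### 4.3 Thin Algorithm

Fix a scale $\ell$ with positive coordinates, and divide coordinate $i$ by $3\ell_i$. The window becomes $D=\{z:z\le\mathbf 1\}$, and (K1) asks for a mask inside $[0,\varepsilon/3]^2$.

▶ **Lemma 16.** *Let $G$ be simple. From $G_v$ one can compute a segment mask $M_v$ of width at most $\varepsilon/(3n)$ such that, for $M_v$ and $D$, the set $X_v$ has an equivalent subset of size $(n/\varepsilon)^{O(\log n)}$. The running time is polynomial in this bound and in the input size.*

**Proof.** For vertices $p,q$ of $G_v$, let $X^j_{pq}$ be the set of costs of the paths from $p$ to $q$ with at most $2^j$ arcs. Empty paths are allowed, so
$$X^{j+1}_{pq}=\bigcup_u\big(X^j_{pu}+X^j_{uq}\big).$$

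Put $J=\lceil\log_2n\rceil$ and $\eta=\varepsilon/(3n^3J)$. We construct masks $K^j$ and sets $Y^j_{pq}\subseteq X^j_{pq}\cap D$ that are equivalent to $X^j_{pq}$ for $K^j$ and $D$. Start with $K^0=\{0\}$ and $Y^0_{pq}=X^0_{pq}\cap D$, which has at most one element.

Given level $j$, apply Lemma 15 with width $\eta$ to each $Y^j_{pq}$, and call the resulting subset $A_{pq}$. Let $K^{j+1}$ be the sum of $K^j$ and all the resulting masks. A simple acyclic graph has at most $2^n$ paths, so we can use the common bound $T=O(n/\eta)$. By Lemma 5 and (H), each $A_{pq}$ is equivalent to $X^j_{pq}$ for $K^{j+1}$ and $D$, and is $T$-thin for $K^{j+1}$.

Apply Lemma 14 to every sum $A_{pu}+A_{uq}$. Take the union over $u$ and delete the points outside $D$, whose shadows are empty. The result $Y^{j+1}_{pq}$ is equivalent to $X^{j+1}_{pq}$ by Lemma 5. Moreover,
$$\max_{p,q}|Y^{j+1}_{pq}|\le2nT\max_{p,q}|Y^j_{pq}|.$$

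Take $M_v=K^J$. Its width is at most $n^2J\eta=\varepsilon/(3n)$. The set $Y^J_{sv}$ is equivalent to $X_v$ and has at most $(2nT)^J=(n/\varepsilon)^{O(\log n)}$ elements. Each step takes time polynomial in the sizes of these sets and of the input. ◀

Algorithm *Thin* is Meta Mask with the following masks. For a scale with positive coordinates, $K_{v,\ell}$ is the sum of the masks $M_u$ over all vertices $u$ of $G_v$, brought back to the original units. For the other scales, $K_{v,\ell}=\{0\}$.

▶ **Theorem 17.** *For $d=2$ and simple acyclic graphs, Thin is a Pareto compatible forward algorithm with*
$$(n/\varepsilon)^{O(\log n)}\log^2(nC)$$
*labels per vertex. Its running time, including the construction of the masks, is polynomial in this bound and in the input size.*

**Proof.** At most $n$ masks of width $\varepsilon/(3n)$ are added, which gives (K1). For an arc $(u,v)$, the graph $G_u$ is contained in $G_v$, which gives (K2). So Theorem 7 applies.

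Consider a scale with positive coordinates. Since $M_v$ is a summand of $K_{v,\ell}$, the subset from Lemma 16 is also equivalent to $X_v$ for $K_{v,\ell}$. By Lemma 11, the base $B_\ell$ is at most twice as large.

For any other scale, $B_\ell$ consists of Pareto optimal points on one axis, so it has at most one element. There are $O(\log^2(nC))$ scales. ◀

## 5 Can a forward algorithm keep fewer labels?

Suppose that an extreme supported cost is discarded at $v$. We continue the graph with paths whose costs densely fill a simplex parallel to its supporting hyperplane. In the middle of this simplex, only extensions of the discarded cost are Pareto optimal.

▶ **Lemma 18.** *Let $0<\varepsilon<1/(d-1)$, let $X\subseteq\mathbb R^d_{\ge0}$ be finite, and let $\lambda$ have positive coordinates. Suppose that $x\in X$ satisfies $\lambda\cdot x'\ge\lambda\cdot x+\gamma$ for all other $x'\in X$. Let $\rho\ge\max_{x'\in X}\lambda\cdot x'$, let $0<\delta\le\gamma/d$, and let $B$ be a multiple of $d\delta$ with*
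$$B\ge\frac{d(d+1)\rho}{1-(d-1)\varepsilon}.$$
*Put*
$$Y=\{y\ge0:\ \lambda\cdot y=B,\ \ \lambda_iy_i\in\delta\mathbb Z\text{ for all }i\}.$$
*Then there is a point $q\in X+Y$ with the following property: if $x'\in X$, $y\in Y$, and $x'+y$ is Pareto optimal in $X+Y$ and $(1+\varepsilon)$-covers $q$, then $x'=x$.*

**Proof.** Rescaling the axes changes neither dominance nor covering, so assume $\lambda=\mathbf 1$. Take $q=x+(B/d)\mathbf 1$.

Suppose that $z=x'+y$ covers $q$ and that $x'\ne x$. Every coordinate of $z$ is at most $(1+\varepsilon)(\rho+B/d)$, and its rank is at least $B$. Hence, for each $i$,
$$z_i\ge B-(d-1)(1+\varepsilon)\Big(\rho+\frac Bd\Big)\ge\frac{1-(d-1)\varepsilon}{d}\,B-d\rho\ge\rho.$$

So $z-x$ is nonnegative, and its rank is at least $B+\gamma$. Round its coordinates down to multiples of $\delta$. The rank stays above $B$. Decreasing them further by multiples of $\delta$ gives a point $y'\in Y$.

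Then $x+y'\le z$, and $x+y'$ has a smaller rank. Thus $z$ is not Pareto optimal. ◀

We use the lemma as follows. Take a graph $H$ with sink $v$, and attach to $v$ paths toward a new vertex $t$ with cost set $Y$. A sufficient algorithm has a label at $t$ whose prefix at $v$ has cost $x$. That prefix is a label. Since $\mathcal S_v$ does not depend on the attached paths, it must contain such a prefix for every $x$ whose extension respects the bounds $n$ and $C$.

▶ **Theorem 19.** *Fix $0<\varepsilon<1$ and $d=2$. Every forward algorithm that is sufficient on simple acyclic graphs with at most $n$ vertices and integer weights at most $2^n$ keeps $n^{\Omega(\log n)}$ labels at some vertex of such a graph.*

**Proof.** Take the graph of Fact 2. After changing the signs of the criteria if necessary, at least a quarter of the vertices of the hull are extreme supported.

Number the graph vertices in topological order. Add $(j-i)Z\mathbf 1$ to the weight of each arc $(i,j)$, for an integer $Z$ large enough to make all weights positive. This only translates $X_v$. All path costs now lie in $[0,Q]^2$, for an integer $Q$ with $\log Q=p^{O(1)}$.

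For an extreme supported $x$, add the integer normals of the two edges of $\mathrm{conv}(X_v)+\mathbb R^2_{\ge0}$ at $x$. This gives an integer vector $\lambda\in[1,2Q]^2$ of which $x$ is the unique minimizer.

Multiply all weights by $8Q^2$, and call the resulting graph $H$. It does not depend on $x$. Lemma 18 applies with
$$\gamma=8Q^2,\qquad\delta=\lambda_1\lambda_2,\qquad\rho=32Q^4,\qquad B=2^r\delta,$$
for some $r=O(\log Q)$ that does not depend on $x$ either. The corresponding set is
$$Y=\{(i\lambda_2,\,(2^r-i)\lambda_1):0\le i\le2^r\}.$$

This is the cost set of a chain of $r+1$ stages, where each stage offers the two costs $(h\lambda_2,0)$ and $(0,h\lambda_1)$, for $h=1,1,2,4,\dots,2^{r-1}$. One extra vertex and one zero-weight arc per stage make the chain simple.

For all $x$, the number of vertices and the bit length of the extended graph are at most $p^{O(1)}$. Both are at most $n$ for a suitable $p=n^{\Omega(1)}$. The algorithm therefore keeps $p^{\Omega(\log p)}=n^{\Omega(\log n)}$ labels at $v$. ◀

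The restriction on $\varepsilon$ cannot be dropped. For $\varepsilon>1$, the weighted-sum method of [4] is forward and needs only $O(1+\log_\varepsilon(nC))$ labels per vertex.

To see this, keep a shortest path tree for each of the two lexicographic orders, and one for each objective $x_1+\varepsilon^jx_2$ with $|j|\le\lceil\log_\varepsilon(nC)\rceil$. If $\varepsilon^j$ is within a factor $\varepsilon$ of $y_1/y_2$, a minimizer of that objective $(1+\varepsilon)$-covers $y$. The lexicographic optima cover the costs with a zero coordinate.

▶ **Theorem 20.** *Fix $d\ge2$ and $0<\varepsilon<1/(d-1)$. Consider a forward algorithm that is sufficient on acyclic multigraphs with at most three vertices and real weights in $[1,C]$. On one such graph with integer weights, it keeps $\Omega(C^{d(d-1)/(d+1)})$ labels at one vertex.*

**Proof.** Take the vertices $p$ of the polytope of Fact 3. By symmetry, at least a fraction $2^{-d}$ of them uniquely minimize $\nu\cdot p$ for some positive $\nu$.

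Map each vertex $p$ to $x=(d+1)p-\mathrm{rank}(p)\mathbf 1$, and put $\lambda=\nu+\mathrm{rank}(\nu)\mathbf 1$. Then $\lambda\cdot x=(d+1)\,\nu\cdot p$. The coordinates of $\lambda$ are within a factor $2$ of each other, so we can normalize it to lie in $[1,2]^d$.

After a translation, the images form a set $X$ of integer points in $[1,O(r)]^d$. Let $H$ consist of one arc from $s$ to $v$ for each point of $X$.

For each of the above minimizers, apply Lemma 18 to $X+\mathbf 1$. With $\delta$ small enough, we can take $B=O(r)$. Attach one arc from $v$ to $t$ for each point of $Y+\mathbf 1$. All weights lie in $[1,C]$ for a suitable $r=\Theta(C)$. Hence all these minimizers are kept at $v$, already on the input $H$. ◀

The extensions in this proof have fractional weights. The theorem applies to algorithms that accept such weights, as Frame and Lattice do. It does not apply to an algorithm that is promised integer weights everywhere.

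We finally show that the bound of Theorem 17 is out of reach for Meta Rank. Call a `Sample` function *cost-based* if the set of costs it keeps depends only on $\varepsilon$ and on the costs of the candidates and labels it receives. The function used by Frame is of this kind.

▶ **Theorem 21.** *Fix $0<\varepsilon<1$ and $d=2$. If Meta Rank with a cost-based `Sample` function is Pareto compatible on all multigraphs, then it keeps $2^{\Omega(n)}$ labels at some vertex of a simple acyclic $n$-vertex graph whose weights are integers of $O(n)$ bits.*

**Proof.** Take a chain of $k$ stages. For $0\le j<k$, stage $j$ offers the two costs $2^{j+1}(1,3)$ and $2^{j+1}(2,1)$, each split equally over two consecutive arcs. At every vertex, the paths have distinct ranks, and their costs lie on a line $2x_1+x_2=\text{constant}$.

Suppose that some path is discarded. Let $P$ be one of least rank, and let $v$ be its destination. All paths to $v$ of smaller rank were generated and kept. Let $H$ have two vertices, joined by one arc for the cost of $P$ and one arc for the cost of each of those paths.

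On $H$, `Sample` receives the same successive sets of costs as it did at $v$. It therefore discards the cost of $P$. But this cost is an endpoint of a set of collinear incomparable points, so it is extreme supported in $H$. Meta Rank uses no bound on $n$ or $C$. The extension given by Lemma 18, shifted by $\mathbf 1$ as in the previous proof, thus contradicts Pareto compatibility.

Hence all $2^k$ paths to the last vertex are kept. ◀

## 6 Conclusion

Preserving the shadow of a mask gives Pareto compatibility in every dimension. For two criteria, fixed $\varepsilon<1$ and weights of polynomial bit length, forward algorithms need a quasi-polynomial number of labels on simple acyclic graphs, and Thin attains this bound. For integer weights, Lattice attains the optimal exponent of $nC$ in every dimension, in the sense of Theorem 20.

We have not obtained a quasi-polynomial bound for $d\ge3$. Lemmas 14 and 15 both rely on the linear order of slopes. It also remains open whether the bases used by Lattice can be computed in nearly linear time for $d\ge3$, and how many labels are needed for two criteria at the threshold $\varepsilon=1$.
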